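\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kb}{\kappa_{\mathrm{bal}}}
\newcommand{\kr}{\kappa_{\mathrm{rnd}}}

\title{Sharp stability thresholds for file placement in distributed storage systems with node failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a storage system with $N$ nodes that holds replicated hot files and erasure coded cold files. Some nodes are down, and each request is served by the least loaded surviving nodes of its file. The cavity formula for the download time presumes a file on every possible set of nodes. We ask how many files are really needed, and where they should be put. For fixed codes, independent static failures, equal popularity within each file type and service times of finite variance, we find the exact stability threshold at the scale of $N\log N$ files. The threshold is optimal among all placements in which each node holds a vanishing fraction of the files. We also find the thresholds of balanced and of random placement, and both can be strictly worse. On the stable side of their thresholds, random placements and suitable balanced placements have mean download times that converge to the cavity formula.
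\end{abstract}

\section{Introduction}
\label{sec:intro}

A distributed storage system (DSS) encodes each file into $d$ fragments on different nodes, any $k$ of which recover it. This redundancy protects the data, and it also lets a request avoid busy nodes. Node failures use up the second benefit before the first. A file with exactly $k$ surviving fragments is still readable, but all its traffic is forced onto those $k$ nodes. A node that holds too many such files is overloaded under every scheduling policy.

Hellemans, Yardi and Bodas \cite{HYB} analyze a DSS with hot files, cold files and failed nodes under the least loaded $k$ out of $d$ policy, LL($d,k$). They place one file on each of the $\binom Nd$ sets of nodes, so that failures affect all survivors equally. The cavity method \cite{BLP,HBV} then applies, and it is justified for this symmetric system by Shneer and Stolyar \cite{SS}. For a $(9,6)$ code the assumption calls for order $N^9$ files. At the other extreme, $N/d$ files on disjoint sets balance the load perfectly as long as no node fails. This leads to the question of the present paper: \emph{how many files must the traffic be spread over for the DSS to remain stable after failures, and how should they be placed?}

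Earlier work treats neighboring questions. The order $N\log N$ appears in \cite{LRS} as a modeling assumption under which random placement roughly equalizes the load. Akta\c{s} et al.\ \cite{ABSW,AS} obtain orders of growth for the redundancy needed when demands are random and nodes do not fail. Copyset placement \cite{Cidon} addresses data loss rather than overload. Rutten and Mukherjee \cite{RM} prove a steady state mean field limit under sparse compatibility constraints, for queue length based routing, exponential service and a growing number of compatible servers per task type. The closest sharp result known to us is due to Li, Niu, Wei and Xu \cite{LNWX}. They show that random regular graphs attain the least degree needed to preserve flows and matchings after random node deletion. Their lower bound counts isolated nodes, and the probability of isolation is determined by the degree. In a DSS the probability of overload also depends on how the files of a node overlap, and on how hot and cold fragments are mixed.

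In this work the codes are fixed, failures are independent and static, files of one type are equally popular, and service times have finite variance. As in \cite{HYB}, a request that cannot be completed still downloads the surviving fragments. For order $N\log N$ files we identify a number $\kappa$, the value of a finite dimensional optimization problem, that decides stability (Proposition~\ref{prop:main}). If $\kappa<1$, a greedy placement makes LL stable with high probability. If $\kappa>1$, then with high probability no policy is stable, for any placement in which each node holds a vanishing fraction of the files.

For a single code the answer is explicit. Let $\nu$ be the average load of a node if every request downloaded all $d$ fragments, and let $\pi$ be the probability that fewer than $k$ out of $d-1$ nodes survive. If $\nu>1$ and the true load is below one, the threshold is
\begin{equation}\label{eq:headline}
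\frac{\log N}{D(1/\nu\,\|\,\pi)}\quad\text{fragments per node},\qquad
D(b\|\pi)=b\log\frac b\pi+(1-b)\log\frac{1-b}{1-\pi}.
\end{equation}
A suitable placement attains the cavity value of the mean download time at any constant factor above \eqref{eq:headline}. With hot and cold files together, it can be strictly suboptimal to give all nodes the same mix, and also to separate the two types. The converse rests on a lower bound for the upper tail of a sum of increasing events (Proposition~\ref{prop:tail}), which shows that no pattern of overlaps improves on the exponent of disjoint files.

\subsubsection*{Organization}
Section~\ref{sec:model} sets up the model and reduces stability to a static routing problem. Section~\ref{sec:results} derives the thresholds and the download time. Section~\ref{sec:num} evaluates the thresholds for several codes, and Section~\ref{sec:concl} lists what remains open.

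\section{System Model and Preliminaries}
\label{sec:model}

We use the model of \cite{HYB}, with the placement as a design variable. There are $N$ nodes, each with a FIFO queue served at unit rate, and finitely many file types $i$, for example $i\in\{h,c\}$ for hot and cold. Type $i$ uses a $(d_i,k_i)$ code with $1\le k_i<d_i$ and has
\[
M_i=(\gamma_i+o(1))\,N\log N
\]
files, where $0<\gamma_i<\infty$. Put $M=\sum_iM_i$ and $d=\max_id_i$. A \emph{placement} gives each type $i$ file $e$ a set of $d_i$ nodes, also denoted by $e$. Different files may use the same set. The \emph{degree} of a node is the number of files it holds.

After the placement is chosen, each node is available independently with probability $q\in(0,1)$, and this failure pattern stays fixed. Let $J_e$ be the number of available nodes of $e$. Requests form a Poisson process of rate $\lambda N$. Each picks type $i$ with probability $p_i>0$ and then a uniform file $e$ of that type. It draws a fragment service time $\hat X_i>0$, with $\E\hat X_i^2<\infty$, and brings this much work to each of $\min\{k_i,J_e\}$ available nodes of $e$. A policy selects these nodes. LL selects those with the smallest workloads $W_v$, breaking ties at random. If $J_e\ge k_i$ the request is completed, and its download time under LL is $R_i=T_i+\hat X_i$, where $T_i$ is the $k_i$th smallest workload among the available nodes of $e$.

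Stable means positive Harris recurrent. Steady state quantities such as $\E R_i$ are conditional on the placement and the failure pattern, and $R_i,T_i$ refer to completed requests. All parameters other than $N$ and $M_i$ are fixed, logarithms are natural, and w.h.p.\ means with probability tending to one as $N\to\infty$. We write
\[
\psi_i(y)=\E\min\{k_i,\Bin(d_i,y)\},\qquad \beta_i(y)=\P\{\Bin(d_i,y)\ge k_i\}.
\]

\subsubsection*{Static routings}
A node that serves every request for a type $i$ file $e$ receives work from it at rate
\[
a_e=\frac{\lambda Np_i\E\hat X_i}{M_i}=\frac{\omega_i+o(1)}{\log N},\qquad
\omega_i=\frac{\lambda p_i\E\hat X_i}{\gamma_i}.
\]
A \emph{routing} is a family $\phi_{ev}\in[0,1]$, $v\in e$, that vanishes at failed nodes and satisfies $\sum_{v\in e}\phi_{ev}=\min\{k_i,J_e\}$. It gives node $v$ the load $\sum_{e\ni v}a_e\phi_{ev}$. The system is \emph{overloaded} if every routing gives some node a load above $1$. It has \emph{slack} $\eta$ if some routing keeps all loads at most $1-\eta$. Comparison with a static routing is a standard route to stability \cite{FC,Bramson}, and we need a version that is uniform in $N$.

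\begin{proposition}\label{prop:routing}
(a) In an overloaded system, $\liminf_{t\to\infty}\max_vW_v(t)/t>0$ almost surely under every policy.

(b) With slack $\eta>0$, LL is stable and $\sum_v\E(W_v-L)^+\le N\chi(L)$ for all $L\ge0$. The function $\chi$ is finite, depends only on $\eta$ and the service time laws, and tends to $0$ as $L\to\infty$.
\end{proposition}

\begin{proof}
(a) Let $A_e(t)$ be the sum of the service times drawn by requests for $e$ up to time $t$. The fractions of $A_e(t)$ given to the nodes of $e$ form a routing, and $A_e(t)/t\to a_e$. By compactness there is $\delta>0$ such that every routing has a load of at least $1+\delta$. Hence $\max_vW_v(t)\ge(\delta-o(1))t$.

(b) Let $\Phi(w)=\frac12((w-L)^+)^2$. The increment $\Phi(w+x)-\Phi(w)$ is nondecreasing in $w$, so LL increases $\sum_v\Phi(W_v)$ by no more than the static routing does on average. The increment is also at most $x(w-L)^++\frac12x^2\one\{w+x>L\}$. The routing sends type $i$ requests to a node at rate at most $1/\E\hat X_i$. Therefore the drift of $\sum_v\Phi(W_v)$ in state $(w_v)$ is at most
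\begin{equation}\label{eq:drift}
\sum_v\Big(-\eta(w_v-L)^++\sum_i\frac{\E[\hat X_i^2;\,w_v+\hat X_i>L]}{2\E\hat X_i}\Big).
\end{equation}
For $L=0$ this is at most $-\eta\sum_vw_v+CN$. Bounded sets are small, because the system empties if no request arrives for long enough. The Foster--Lyapunov criterion (drift at most $-1$ outside a closed small set and bounded above on it \cite{MT}) gives stability. By Dynkin's formula and $\Phi\ge0$, the stationary mean of \eqref{eq:drift} is nonnegative for every $L$. Taking $L=0$ gives $\sum_v\E W_v\le CN/\eta$. For $L>0$, bound the indicator in \eqref{eq:drift} by $\one\{\hat X_i>L/2\}+2w_v/L$ and use this estimate.
\end{proof}

\begin{remark}\label{rem:wait}
Suppose that all degrees are $O(\log N)$. By Chebyshev's inequality, the fraction of type $i$ files with $J_e\ge k_i$ tends to $\beta_i(q)>0$ in probability. A completed request for $e$ has $(T_i-L)^+\le\sum_{v\in e}(W_v-L)^+$, and Poisson arrivals see the stationary state. So if that fraction is bounded below and the slack is $\eta$, then $\E(T_i-L)^+=O(\chi(L))$ uniformly in $N$ and $L$.
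\end{remark}

\section{Main Results}
\label{sec:results}

Order the nodes of a type $i$ file, and let its requests use the first $\min\{k_i,J_e\}$ available ones. We call this a \emph{priority routing}. Given that the node of rank $j$ is available, it is used with probability
\begin{equation}\label{eq:tau}
\tau_{ij}=\P\{\Bin(j-1,q)<k_i\},\qquad\text{and}\qquad
q\sum_{j\le m}\tau_{ij}=\E\min\{k_i,\Bin(m,q)\}.
\end{equation}
The mean load per available node is $\rho=\sum_i\rho_i$, where $\rho_i=\lambda p_i\E[\hat X_i]\psi_i(q)/q$.

We say that $e$ \emph{forces} $v\in e$ if fewer than $k_i$ of its other nodes are available. This has probability $\pi_i=\tau_{id_i}\in(0,1)$, and we put $\pi=\min_i\pi_i$. The \emph{forced load} $Q_v$ is the sum of $a_e$ over the files that force $v$. If $v$ is available, every routing gives it a load of at least $Q_v$.

A \emph{profile} is a nonnegative vector $x=(x_{ij})$ indexed by types $i$ and ranks $j\le d_i$. It describes a node with $x_{ij}\log N$ fragments of type $i$ and rank $j$. With $x_i=\sum_jx_{ij}$ and $\Lambda_i(\theta)=\log(1-\pi_i+\pi_ie^{\theta\omega_i})$, define
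\[
\ell(x)=\sum_{i,j}\omega_i\tau_{ij}x_{ij},\qquad
f(x)=\inf_{\theta>1}\frac{\sum_ix_i\Lambda_i(\theta)}{\theta-1},\qquad
n(x)=\max\{\ell(x),f(x)\}.
\]
Here $\ell(x)$ is the mean load of the node. The condition $f(x)<1$ says that, for independent forcing events, the Chernoff bound on $\P\{Q_v>1\}$ is a power of $N$ smaller than $1/N$. All three functions are nondecreasing and homogeneous of degree one. Letting $\theta\to\infty$ gives $f(x)\le\sum_i\omega_ix_i$.

The average profile is $\bar x_{ij}=\gamma_i$, and $\ell(\bar x)=\rho$. Our threshold parameter is
\begin{equation}\label{eq:kappa}
\kappa=\inf\Big\{\sum_g n(x^g):\ \sum_gx^g=\bar x\Big\},
\end{equation}
where the infimum is over finite families of profiles. By Carath\'eodory's theorem, $1+\sum_id_i$ profiles suffice. Since $\ell$ is linear, $\kappa\ge\rho$.

\subsubsection*{The forced load}
The forcing events at a node increase with the set of failed nodes. Harris' inequality \cite{Harris} therefore bounds the moment generating function of $Q_v$ from below by that of an independent sum. We need a lower bound on the tail at a prescribed level, and for this we truncate the generating function at that level. Differentiating a generating function and applying Harris' inequality term by term is familiar from Janson's bounds on the lower tail (see \cite{RW}). Here the truncation destroys monotonicity, but the resulting error is controlled by the very probability that we want to bound.

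\begin{proposition}\label{prop:tail}
Let $I_e$ be finitely many indicators of increasing events of independent bits $\xi_1,\xi_2,\dots$, each depending on at most $r$ bits and having mean $\pi_e\ge\pi>0$. For weights $\omega_e>0$ put $S=\sum_e\omega_eI_e$ and $K(\theta)=\sum_e\log(1-\pi_e+\pi_ee^{\theta\omega_e})$. Then for every $b>0$,
\[
\P\{S>b\}\ge\Big[1+\frac r\pi\Big(1+b\int_0^\infty e^{\theta b-K(\theta)}\,d\theta\Big)\Big]^{-1}.
\]
\end{proposition}

\begin{proof}
We may assume that the integral is finite. Its integrand then tends to $0$, since $K$ is convex. Let $P=\P\{S>b\}$, fix $\theta\ge0$, and put $g_e=e^{\theta(S-\omega_eI_e)}\one\{S\le b\}$. Write $D_j$ for the change of a function when $\xi_j$ goes from $0$ to $1$, and $\E_j$ for expectation given $\xi_1,\dots,\xi_{j-1}$. Orthogonality of martingale differences gives
\[
\Cov(g_e,I_e)=\sum_j\operatorname{Var}(\xi_j)\,\E\big[\E_j(D_jg_e)\,\E_j(D_jI_e)\big].
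\]
At most $r$ terms are nonzero, and $0\le D_jI_e\le1$. Raising $\xi_j$ can lower $g_e$ only by making $S$ exceed $b$, and it then lowers $g_e$ by at most $e^{\theta b}$. Since $\operatorname{Var}(\xi_j)\P\{S>b\mid\xi_j=1\}\le P$, we obtain
\begin{equation}\label{eq:cov}
\Cov(g_e,I_e)\ge-re^{\theta b}P.
\end{equation}

Let $\tilde\pi_e=\pi_ee^{\theta\omega_e}/(1-\pi_e+\pi_ee^{\theta\omega_e})$, so that $K'=\sum_e\omega_e\tilde\pi_e$. Checking the two values of $I_e$ shows that $e^{\theta\omega_eI_e}(I_e-\tilde\pi_e)=(\tilde\pi_e/\pi_e)(I_e-\pi_e)$. Hence $Z(\theta)=\E[e^{\theta S};S\le b]$ satisfies, by \eqref{eq:cov},
\[
Z'-K'Z=\sum_e\omega_e\frac{\tilde\pi_e}{\pi_e}\Cov(g_e,I_e)\ge-\frac r\pi K'e^{\theta b}P.
\]
Multiply by $e^{-K}$ and integrate over $[0,\infty)$. As $Z(0)=1-P$ and $Ze^{-K}\le e^{\theta b-K}\to0$, we get
\[
1-P\le\frac{rP}\pi\int_0^\infty K'e^{\theta b-K}\,d\theta
=\frac{rP}\pi\Big(1+b\int_0^\infty e^{\theta b-K}\,d\theta\Big).\qedhere
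\]
\end{proof}

We will use the following elementary fact twice. If $\varepsilon>0$, $0<\sigma\le1$ and $\Lambda(\theta)\ge\max\{(1+\varepsilon)(\theta-1),\sigma\theta\}$ for all $\theta\ge0$, then
\begin{equation}\label{eq:gap}
(1+c)\theta-\Lambda(\theta)\le1-c\quad(\theta\ge0),\qquad c=\frac{\varepsilon\sigma}{2+2\varepsilon-\sigma}.
\end{equation}
To see this, average the two lower bounds with weights $1-2c/\sigma$ and $2c/\sigma$.

\begin{proposition}\label{prop:local}
Suppose that, after some files of a placement are discarded, all degrees are $O(\log N)$. Let $x_i^v\log N$ be the number of remaining type $i$ files at $v$. If for a fixed $\varepsilon>0$ at least $\varepsilon N$ nodes have $f(x^v)\ge1+\varepsilon$, then the system is overloaded w.h.p.
\end{proposition}

\begin{proof}
Take such a node and let $\Lambda=\sum_ix_i^v\Lambda_i$. By Jensen's inequality, $\Lambda(\theta)\ge\pi\theta\sum_i\omega_ix_i^v\ge\pi\theta$. So \eqref{eq:gap} holds with $\sigma=\pi$. Apply Proposition~\ref{prop:tail} to the events that the remaining files force $v$, with the failure indicators as bits, weight $\omega_i$ for type $i$, and $b=(1+c/2)\log N$. Then $K=\Lambda\log N$ and $e^{\theta b-K}\le N^{1-c-c\theta/2}$, which gives $\P\{S>b\}=\Omega(N^{c-1})$ uniformly in $v$.

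For large $N$, $S>b$ implies $Q_v>1$. The event that $v$ is available and $S>b$ thus implies overload and has probability $\Omega(N^{c-1})$. It depends on $O(\log N)$ nodes, and each node affects $O(\log N)$ such events. We can therefore select $\Omega(N/\log^2N)$ of these events that depend on disjoint sets of nodes. The probability that none of them occurs is at most $\exp(-\Omega(N^c/\log^2N))$.
\end{proof}

\subsubsection*{The optimal placement}
A \emph{cycle} of length $m\ge2$ consists of distinct files $e_1,\dots,e_m$ and distinct nodes $v_j\in e_j\cap e_{j+1}$, where $e_{m+1}=e_1$. A placement is \emph{spread} if it has no cycle of length at most $4$.

\begin{proposition}\label{prop:main}
(a) If $\kappa<1$, there are $\eta>0$ and spread placements with degrees $O(\log N)$ that have slack $\eta$ w.h.p. In particular, w.h.p.\ LL is stable and $\E R_i=O(1)$ for every $i$.

(b) If $\kappa>1$, every sequence of placements with maximum degree $o(M)$ is overloaded w.h.p.
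\end{proposition}

\begin{proof}[Proof of (a)]
\emph{Step 1: the placement.} Choose nonzero profiles $x^g$ with sum $\bar x$ and $\kappa'=\sum_gn(x^g)<1$, and choose $\varepsilon>0$ with $(1+\varepsilon)\kappa'<1$. Put $\alpha_g=n(x^g)/\kappa'$ and $z^g=(1+\varepsilon)x^g/\alpha_g$, so that $n(z^g)<1$. Form disjoint groups of $\lfloor\alpha_gN\rfloor$ nodes. Give each node of group $g$ exactly $\lfloor z^g_{ij}\log N\rfloor$ slots for type $i$ and rank $j$.

There are $(1+\varepsilon+o(1))M_i$ such slots in total, so $\Omega(N)$ nodes have a free one at every stage. Insert the files one at a time. For each rank, pick a node with a free slot at distance at least $4$ from the nodes already picked for this file, where two nodes are adjacent if they share an earlier file. Only $O(\log^3N)$ nodes are excluded, so this succeeds. The result is spread, and every node has a profile bounded by some $z^g$.

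\emph{Step 2: two estimates.} We use only these last two properties. For later use, we allow each request to draw its ordering from a distribution attached to its file. Profiles and the priority routing are then averaged over this draw. Fix $\eta>0$ such that for each $g$ we have $\ell(z^g)<1-4\eta$ and
\begin{equation}\label{eq:theta}
(1-2\eta)\theta_g-\sum_iz_i^g\Lambda_i(\theta_g)>1\quad\text{for some }\theta_g>1.
\end{equation}
Call an available node \emph{heavy} if its priority load exceeds $1-2\eta$. We claim that for some constant $r$, w.h.p.,
\begin{enumerate}
\item[(i)] $Q_v\le1-2\eta$ for every available $v$;
\item[(ii)] every node lies in fewer than $r$ files that contain another heavy node.
\end{enumerate}

The files at $v$ meet only in $v$, so they force it independently. Chernoff's bound with parameter $\theta_g\log N$ and \eqref{eq:theta} give $\P\{Q_v>1-2\eta\}=o(1/N)$. This proves (i).

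For $u\in e$, let $B(u,e)$ be the priority load that $u$ would receive, if available, from its files other than $e$. It is a sum of independent nonnegative terms of size $O(1/\log N)$, with mean at most $1-4\eta$ for large $N$. Hence $\P\{B(u,e)>1-3\eta\}\le N^{-c_1}$ for a constant $c_1>0$. If (ii) fails at $v$, there are distinct files $e_1,\dots,e_r$ at $v$ and nodes $u_s\in e_s\setminus\{v\}$ with $B(u_s,e_s)>1-3\eta$. These $r$ variables depend on disjoint sets of nodes, since a common node would produce a cycle of length at most $4$. So (ii) fails with probability at most $N\,O(\log N)^rN^{-c_1r}$, which tends to $0$ if $r>1/c_1$.

\emph{Step 3: rerouting.} Move the heavy nodes to the end of every ordering. Consider an available node $v$ and a file at $v$ with no other heavy node. If $v$ is heavy, the file now uses $v$ only when it forces $v$. If $v$ is not heavy, the routing of the file is unchanged. By (i) and (ii), every load is now at most $1-2\eta+r\max_ea_e\le1-\eta$. Proposition~\ref{prop:routing} and Remark~\ref{rem:wait} give the remaining claims.
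\end{proof}

\begin{proof}[Proof of (b)]
Let $\mathcal E$ be the event that the system is not overloaded, and suppose that $\P(\mathcal E)\ge\delta>0$ along a subsequence. For each failure pattern in $\mathcal E$, fix a routing $\phi$ with all loads at most $1$. We average these routings to obtain a decomposition in \eqref{eq:kappa}, and deduce that $\kappa\le1$.

\emph{Step 1: conditioning has little local effect.} Let $\xi_e$ be the failure pattern on $e$, and let $\delta_e$ be the total variation distance between its law and its law given $\mathcal E$. Choose events $A_e$, determined by $\xi_e$, with $\delta_e=\P(A_e\mid\mathcal E)-\P(A_e)$. Only $o(M^2)$ pairs of files intersect, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\sum_e\delta_e\le\Big(\delta^{-1}\operatorname{Var}\sum_e\one_{A_e}\Big)^{1/2}=o(M).
\end{equation}
In the same way, $q_v=\P\{v\text{ available}\mid\mathcal E\}$ satisfies $\sum_v|q_v-q|\le\sqrt{N/\delta}$.

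\emph{Step 2: ranks.} Let $\tilde\phi_{ev}(\zeta)=\E[\phi_{ev}\mid\mathcal E,\xi_e=\zeta]$. If the conditioning event is null, use any routing of $e$ for the pattern $\zeta$. Put
\[
u_{ev}=q^{-1}\E\tilde\phi_{ev}(\xi_e),\qquad m_v=\sum_{e\ni v}a_eu_{ev},
\]
where the expectation is unconditional. Then $|qu_{ev}-\E[\phi_{ev}\mid\mathcal E]|\le\delta_e$, and so $qm_v\le q_v+\sum_{e\ni v}a_e\delta_e$. Step 1 yields
\begin{equation}\label{eq:mean}
\sum_v(m_v-1)^+=o(N).
\end{equation}
For $U\subseteq e$, the sum $\sum_{v\in U}\tilde\phi_{ev}$ is at most the minimum of $k_i$ and the number of available nodes in $U$, with equality for $U=e$. By \eqref{eq:tau}, the vector $(u_{ev})_{v\in e}$ is majorized by $(\tau_{ij})_{j\le d_i}$. The Hardy--Littlewood--P\'olya theorem \cite{MOA} then provides a doubly stochastic matrix $P^e$ with $u_{ev}=\sum_jP^e_{vj}\tau_{ij}$. In particular $u_{ev}\ge\pi$, so the degree of $v$ is $O(m_v\log N)$.

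\emph{Step 3: profiles.} Discard all files that contain a node with $m_v>2$. By \eqref{eq:mean}, these nodes have $\sum m_v=o(N)$. So $o(M)$ files are discarded, and the remaining degrees are $O(\log N)$. Let $x^v_{ij}\log N$ be the sum of $P^e_{vj}$ over the remaining type $i$ files at $v$. These profiles are deterministic and uniformly bounded, and $x^v_i\log N$ counts the remaining type $i$ files at $v$. Moreover,
\[
\sum_vx^v_{ij}=(\gamma_i+o(1))N,\qquad \ell(x^v)\le(1+o(1))m_v.
\]
For every $\varepsilon>0$, only $o(N)$ nodes have $f(x^v)\ge1+\varepsilon$, as otherwise Proposition~\ref{prop:local} would contradict $\P(\mathcal E)\ge\delta$. Together with \eqref{eq:mean}, this gives $\sum_vn(x^v)\le(1+o(1))N$. On the other hand, \eqref{eq:kappa} and the monotonicity and homogeneity of $n$ give $\sum_vn(x^v)\ge(1-o(1))\kappa N$. Hence $\kappa\le1$.
\end{proof}

\begin{remark}
Some condition on the degrees is needed in (b). If all files sit on the same $d$ nodes, then with probability $(1-q)^d$ all of these fail and there is no work to do.
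\end{remark}

\subsubsection*{Balanced and random placements}
A placement is \emph{balanced} if every node holds at most $(1+o(1))d_iM_i/N$ files of each type $i$. In the \emph{random} placement each file picks its set uniformly and independently, and w.h.p.\ refers to both the placement and the failures. Define
\[
\kb=n(\bar x),\qquad
\Gamma(\theta)=\sum_id_i\gamma_i\pi_i(e^{\theta\omega_i}-1),\qquad
\kr=\max\Big\{\rho,\ \inf_{\theta>1}\frac{\Gamma(\theta)}{\theta-1}\Big\}.
\]
Since $\log(1+z)\le z$, we have $\rho\le\kappa\le\kb\le\kr$.

\begin{proposition}\label{prop:two}
(a) If $\kb<1$, every sequence of balanced spread placements has a fixed positive slack w.h.p. If $\kb>1$, every sequence of balanced placements is overloaded w.h.p.

(b) The random placement has a fixed positive slack w.h.p.\ if $\kr<1$, and it is overloaded w.h.p.\ if $\kr>1$.
\end{proposition}

\begin{proof}
Balanced placements have degrees $O(\log N)$, and w.h.p.\ so does the random one. The case $\rho>1$ is therefore covered by Proposition~\ref{prop:main}(b). Below, each request uses a uniformly random ordering.

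(a) All profiles are at most $(1+o(1))\bar x$. If $\kb<1$, Steps 2 and 3 of the proof of Proposition~\ref{prop:main}(a) apply. Also, all but $o(N)$ profiles are at least $(1-o(1))\bar x$. If $f(\bar x)>1$, Proposition~\ref{prop:local} applies.

(b) Condition on a failure pattern with $(q+o(1))N$ available nodes. The files are independent. A type $i$ file contains and forces a given available node with probability $(d_i\pi_i+o(1))/N$.

Let $\kr<1$. Choose $\eta>0$ with $\rho<1-4\eta$ and $(1-2\eta)\theta-\Gamma(\theta)>1$ for some $\theta>1$. By Step 3 of the proof of Proposition~\ref{prop:main}(a), it suffices to verify (i) and (ii). The bound $\E N^{\theta Q_v}\le N^{\Gamma(\theta)+o(1)}$ gives (i). We prove (ii) with $2r$ in place of $r$. W.h.p.\ no two nodes share three files, because the expected number of such pairs is $O(\log^3N/N)$. A violation then yields distinct nodes $v,u_1,\dots,u_r$ and distinct files $e_s\supseteq\{v,u_s\}$, with every $u_s$ heavy. Ignoring heaviness, the expected number of such configurations is $N\,O(\log N)^r$.

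Given one with all $u_s$ available, consider the total priority load that the other files put on $u_1,\dots,u_r$. It is a sum of independent nonnegative terms bounded by $d\max_ea_e$, with mean at most $r(\rho+o(1))$ by symmetry. Heaviness requires it to exceed $r(1-3\eta)$. By Chernoff's bound this has probability at most $N^{-c_1r}$, where $c_1>0$ does not depend on $r$. Taking $r>1/c_1$ proves (ii).

Now let $\inf_{\theta>1}\Gamma(\theta)/(\theta-1)>1$. For small $\varepsilon$ and $\sigma$, \eqref{eq:gap} holds for $\Lambda=(1-\varepsilon)\Gamma$. Fix a set $V$ of $\lceil N/\log N\rceil$ available nodes. Replace $M_i$ by an independent Poisson number with mean $(1-\varepsilon/2)M_i$, keeping the rates $a_e$ unchanged. W.h.p.\ this only removes files. Let $Z_{vi}$ count the type $i$ files that meet $V$ exactly in $v$ and force $v$. These are independent Poisson variables, with means at least $(1-\varepsilon)d_i\gamma_i\pi_i\log N$ for large $N$. Cram\'er's lower bound \cite{DZ} and \eqref{eq:gap} give
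\[
\P\Big\{\sum_i\omega_iZ_{vi}>(1+c/2)\log N\Big\}
\ge N^{-\sup_{\theta\ge0}[(1+c)\theta-\Lambda(\theta)]-o(1)}\ge N^{c-1-o(1)}.
\]
So w.h.p.\ some $v\in V$ has $Q_v>1$.
\end{proof}

\begin{corollary}\label{cor:one}
Consider a single type, let $\nu=\lambda d\,\E\hat X$, and assume $\rho<1<\nu$. Then $\kappa=\kb$. This number is below or above $1$ according as $d\gamma\,D(1/\nu\|\pi)$ is above or below $1$. The same statement holds for $\kr$, with $D(1/\nu\|\pi)$ replaced by the strictly smaller number $\pi-\nu^{-1}-\nu^{-1}\log(\nu\pi)$.
\end{corollary}

\begin{proof}
For one type $f$ is linear, so $n$ is subadditive and $\kappa=n(\bar x)$. The ratio defining $f(\bar x)$ tends to $\infty$ as $\theta\downarrow1$ and to $\nu>1$ as $\theta\to\infty$. Hence $f(\bar x)$ is below or above $1$ according as $\sup_{\theta\ge0}[\theta-d\gamma\Lambda_1(\theta)]$ is above or below $1$. We have $d\gamma\omega_1=\nu$ and $\pi\nu\le\rho<1$, so this supremum is the Bernoulli rate function $d\gamma\,D(1/\nu\|\pi)$. With $\Gamma$ in place of $d\gamma\Lambda_1$ we get the Poisson rate function, which is smaller because $\Gamma>d\gamma\Lambda_1$ on $(0,\infty)$.
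\end{proof}

This proves \eqref{eq:headline}. The converse also covers $M=o(N\log N)$ with maximum degree $o(M)$, since splitting every file into equally many parts on the same nodes does not affect overload.

For several types, put $G_i(\theta)=d_i\gamma_i\Lambda_i(\theta)/(\theta-1)$ and $s_i=\inf_{\theta>1}G_i(\theta)$. A pool of nodes reserved for type $i$ corresponds to the part of $\bar x$ supported on that type. It contributes $\max\{\rho_i,s_i\}$ to \eqref{eq:kappa}.

\begin{corollary}\label{cor:mix}
(a) $\max\{\rho,\sum_is_i\}\le\kappa\le\sum_i\max\{\rho_i,s_i\}$. Thus separate pools are optimal if $s_i\ge\rho_i$ for all $i$, or if $s_i\le\rho_i$ for all $i$.

(b) If $\max\{\rho,\sum_is_i\}<\kb<\lambda\sum_ip_id_i\E\hat X_i$, then $\kappa<\kb$.
\end{corollary}

\begin{proof}
(a) The function $n$ dominates the linear functions $\ell(x)$ and $\sum_ix_is_i/(d_i\gamma_i)$. For the upper bound, split $\bar x$ by type.

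(b) The function $G=\sum_iG_i$ has infimum $\kb$, which is below its limits at $1$ and $\infty$. So the infimum is attained at some $\theta^*$. As $\sum_is_i<\kb$, there is a type $i$ for which $\theta^*$ does not minimize $G_i$. The sign of $G_i'$ is that of the increasing function $(\theta-1)\Lambda_i'-\Lambda_i$, and hence $G_i'(\theta^*)\ne0$. Let $x^\pm$ take the fraction $\frac12\pm t$ of the type $i$ coordinates of $\bar x$, and half of the others. For small $t>0$, since $\kb>\rho$,
\[
n(x^\pm)=f(x^\pm)=\inf_{\theta>1}\big(\tfrac12G\pm tG_i\big)<\tfrac12G(\theta^*)\pm tG_i(\theta^*).
\]
The inequality is strict because the derivative at $\theta^*$ is nonzero. Adding the two cases gives $\kappa<\kb$.
\end{proof}

\subsubsection*{Download time}
Call a sequence of placements \emph{well mixed} if, for all $i$ and $j$ and uniformly over sets $U$ of nodes, the fraction of type $i$ files with $|e\cap U|=j$ is $\P\{\Bin(d_i,|U|/N)=j\}+o(1)$. This quasi-randomness condition plays the role of proportional sparsity in \cite{RM}. For a function $y$ that vanishes on $(-\infty,0)$, put
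\[
H[y](w)=\lambda\sum_ip_i\big(\psi_i(y(w))-\E\,\psi_i(y(w-\hat X_i))\big),
\]
where the expectation is over $\hat X_i$ only. Extend $\psi_i$ by constants outside $[0,1]$. It is nondecreasing and $d_i$-Lipschitz, so Picard iteration gives a unique continuous solution on $[0,\infty)$ of
\begin{equation}\label{eq:cavity}
y(w)=q(1-\rho)+\int_0^wH[y](u)\,du.
\end{equation}
In terms of $\bar F=1-y/q$, this is the cavity equation of \cite[Proposition 1]{HYB}, with arrival rate $\lambda/q$ per available node and $\bar F(0)=\rho$.

The proof for the symmetric system in \cite{SS} couples two systems after relabeling their nodes, which a sparse placement does not allow. Without relabeling LL is not monotone: under LL($2,1$), a request of size $10$ takes the ordered states $(0,1)$ and $(2,1)$ to $(10,1)$ and $(2,11)$. We keep the idea of \cite{SS} of combining monotonicity with work conservation, but use monotonicity only for the limiting equation.

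\begin{proposition}\label{prop:download}
Consider well mixed placements with degrees $O(\log N)$, and failure patterns with $(q+o(1))N$ available nodes and a fixed slack $\eta>0$. Under LL, $\P\{T_i\le w\}\to\beta_i(y(w))/\beta_i(q)$ for all $w\ge0$, and
\begin{equation}\label{eq:ER}
\E R_i\to\E\hat X_i+\int_0^\infty\Big(1-\frac{\beta_i(y(w))}{\beta_i(q)}\Big)dw<\infty.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate equation.} In the stationary system, let $U_t(w)$ be the set of available nodes with workload at most $w$ at time $t$, and let $Y_t(w)=|U_t(w)|/N$. Fix $w\ge0$ and $t>0$. The process $s\mapsto Y_s(w+t-s)$ on $[0,t]$ changes only at arrivals. A request of size $x$ for a type $i$ file $e$ lowers $|U_s(u)|$ by
\[
\min\{k_i,|e\cap U_{s-}(u)|\}-\min\{k_i,|e\cap U_{s-}(u-x)|\}.
\]
Since the placement is well mixed, the process has drift $-H[Y_s](w+t-s)+o(1)$, uniformly in the state. Its jumps are at most $d/N$ and occur at rate at most $\lambda N$, so its martingale part has variance $O(1/N)$. With the integrating factor $e^{\mu s}$, for any fixed $\mu\ge0$, we obtain
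\begin{equation}\label{eq:approx}
Y_t(w)=e^{-\mu t}Y_0(w+t)+\int_0^te^{-\mu u}\big(\mu Y_{t-u}-H[Y_{t-u}]\big)(w+u)\,du+o(1),
\end{equation}
where the error tends to $0$ in $L^1$.

\emph{Step 2: the idle fraction.} Let $\bar y(w)=\inf\{z:\P\{Y_0(w)>z\}\to0\}$. This function is nondecreasing, and it tends to $q$ as $w\to\infty$ by Proposition~\ref{prop:routing}(b). By stationarity, $\E(Y_s(w)-\bar y(w))^+\to0$ for all $s$ and $w$. For $\mu=\lambda d$, the map $y\mapsto\mu y-H[y]$ is built from nondecreasing Lipschitz functions of the values of $y$. So \eqref{eq:approx} and dominated convergence give
\[
\bar y(w)\le e^{-\mu t}\bar y(w+t)+\int_0^te^{-\mu u}\big(\mu\bar y-H[\bar y]\big)(w+u)\,du.
\]
Letting $t\downarrow0$ shows that $\bar y'\ge H[\bar y]$ almost everywhere. As $\bar y$ is nondecreasing and at most $q$,
\[
q-\bar y(0)\ge\int_0^LH[\bar y](u)\,du
=\lambda\sum_ip_i\,\E\int_{L-\hat X_i}^L\psi_i(\bar y(u))\,du\ \longrightarrow\ q\rho\qquad(L\to\infty).
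\]
Thus $\bar y(0)\le q(1-\rho)$. By work conservation, the mean number of busy nodes equals the rate of incoming work, which is $(q\rho+o(1))N$ for a well mixed placement. Hence $\E Y_0(0)\to q(1-\rho)$. The two facts together imply that $Y_0(0)\to q(1-\rho)$ in $L^1$.

\emph{Step 3: identification.} Let $\Delta(t)=\limsup_N\E|Y_0(t)-y(t)|$. Compare \eqref{eq:cavity} with \eqref{eq:approx} for $w=0$ and $\mu=0$. Step 2, stationarity and the Lipschitz bound on $\psi_i$ give
\[
\Delta(t)\le2\lambda d\int_0^t\sup_{s\le u}\Delta(s)\,du.
\]
By Gronwall's lemma, $\Delta=0$. A request for $e$ is completed with $T_i\le w$ exactly when it finds $|e\cap U(w)|\ge k_i$. For a type $i$ request the probability of this tends to $\beta_i(y(w))$, and the probability of completion tends to $\beta_i(q)$. This gives the limit law of $T_i$. Remark~\ref{rem:wait} supplies uniform integrability, and \eqref{eq:ER} follows.
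\end{proof}

\begin{corollary}\label{cor:download}
The limit \eqref{eq:ER} holds in probability for the random placement if $\kr<1$, and for suitable balanced spread placements if $\kb<1$. For a single type it can therefore be attained whenever $\kappa<1$.
\end{corollary}

\begin{proof}
Let $\varepsilon_N=(\log N)^{-1/3}$. By Hoeffding's inequality and a union bound over the $2^N$ sets $U$, the random placement is w.h.p.\ well mixed with error $O(\varepsilon_N)$. Propositions~\ref{prop:two}(b) and~\ref{prop:download} give the first claim.

For the second, cap the type $i$ degree at $\lfloor(1+\varepsilon_N)d_iM_i/N\rfloor$. From a random placement, remove every file that contains a node above some cap or lies on a cycle of length at most $4$. A given file is removed with probability $o(1)$, by Chebyshev's inequality and because the expected number of short cycles through it is $O(\log^3N/N)$. Fix a well mixed outcome in which $o(M)$ files are removed. Reinsert them greedily, using nodes below the cap and at mutual distance at least $4$. This is possible because $\Omega(\varepsilon_NN)$ nodes are always below the cap. The result is balanced, spread and still well mixed. Now apply Propositions~\ref{prop:two}(a) and~\ref{prop:download}.
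\end{proof}

\section{Numerical results}
\label{sec:num}

We evaluate the thresholds for the codes used in \cite{HYB}. All numbers are rounded values of the limiting formulas above.

\subsubsection*{Example 1}
Take a single code with $\lambda=0.7$ and $\E\hat X=1/k$. Table~\ref{tab:one} lists the critical number of fragments per node from Corollary~\ref{cor:one}. In these cases random placement needs between about $10\%$ and $85\%$ more files than the optimal placement.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(d,k)$ & $q$ & $\rho$ & $\pi$ & Optimal & Random\\ \hline
$(3,1)$ & $0.9$ & $0.78$ & $0.010$ & $0.66$ & $0.73$\\
$(3,1)$ & $0.8$ & $0.87$ & $0.040$ & $1.16$ & $1.35$\\ \hline
$(4,2)$ & $0.9$ & $0.78$ & $0.028$ & $0.51$ & $0.61$\\
$(4,2)$ & $0.8$ & $0.86$ & $0.104$ & $0.95$ & $1.31$\\ \hline
$(9,6)$ & $0.9$ & $0.78$ & $0.038$ & $0.34$ & $0.46$\\
$(9,6)$ & $0.8$ & $0.86$ & $0.203$ & $0.75$ & $1.38$\\ \hline
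\end{tabular}
\caption{Critical number of fragments per node, divided by $\log N$}
\label{tab:one}
\end{table}

\subsubsection*{Example 2}
Let hot files use a $(3,1)$ code with $\E\hat X_h=1$, and cold files a $(4,2)$ code with $\E\hat X_c=1/2$. Take $\lambda=0.5$, $p_h=0.7$, $q=0.8$, $\gamma_h=1/8$ and $\gamma_c=3/4$. Then $\omega_h=2.8$, $\omega_c=0.1$, and
\[
\rho_h=0.434,\quad\rho_c\approx0.185,\quad s_h\approx0.921,\quad s_c\approx0.049,\quad\kb\approx0.993,\quad\kr\approx1.96.
\]
The mean load is only $0.62$, yet w.h.p.\ random placement is unstable under every policy. Separate pools would need about $1.11N$ nodes. A balanced spread placement is stable w.h.p., but Corollary~\ref{cor:mix}(b) shows that an uneven mix is strictly better: $0.97\approx s_h+s_c\le\kappa<\kb$. Multiplying $\lambda$, $\gamma_h$ and $\gamma_c$ by a common factor multiplies $\kappa$ and $\kb$ by that factor. So there are parameters for which every balanced placement is overloaded w.h.p., while an unbalanced one is stable w.h.p.

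\section{Conclusion}
\label{sec:concl}

Under independent static node failures, the stability of a DSS with order $N\log N$ files is decided by the parameter $\kappa$, which combines the mean load with the large deviations of the forced load. For a single code the threshold has the closed form \eqref{eq:headline}, and above it a suitable placement has the same limiting mean download time as the system with $\binom Nd$ files. Three questions remain open. We have not treated the critical case $\kappa=1$. For the unbalanced optimal placements we have proved that the mean download time is bounded, but we have not identified its limit. Finally, if coded requests that cannot be completed are dropped on arrival, the forcing events are no longer monotone, and the converse needs a replacement for Proposition~\ref{prop:tail}.

\end{document}
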